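# TRAINED WEIGHT MATRICES AND THE EXACT RATE OF APPROXIMATION OF ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is gained by training the $d\times s$ weight matrices of a generalized translation network $\sum_{l=1}^n a_l\phi(A_l\mathbf x+\mathbf b_l)$. For functions analytic and bounded in the poly-ellipse with parameter $\rho$, the least worst-case error attainable with continuously selected parameters is $\rho^{-(1+o(1))(\kappa\,s!\,n)^{1/s}}$, where $\kappa$ is the dimension of the family of single neurons. Networks with fixed weights and thresholds can do no better than $\kappa=1$. We prove this for every analytic activation function satisfying a nondegeneracy condition when $s\ge d+3$, and for Gaussians and multiquadrics with any $d\le s$ when $s\ge5$. In three basic cases the rate is exact even without the continuity requirement: the squashing function ($\kappa=s+2$), the Gaussian with square matrices ($\kappa=\binom{s+2}2$), and a class of rational functions ($\kappa=ds+d+1$).

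## 1. Introduction

Mhaskar [16] proved that networks with one hidden layer and a smooth activation function $\phi:\mathbf R^d\to\mathbf R$ approximate functions of $s$ variables about as well as polynomials do. In discussing optimality he counts $(ds+d+1)n$ parameters in a network with $n$ neurons, but his construction adapts only $n$ of them to the target. The thresholds are all equal, the matrices are fixed in advance, and each matrix has at most one nonzero row.

For Sobolev classes, a constant factor in the number of parameters changes only the constant in the error bound. For analytic functions it changes the exponent. This suggests a question. *How many of the unused parameters can be put to work? In particular, does a neuron with a matrix of weights give a better geometric rate than a neuron with a single row?*

The later constructions known to us for standard activation functions, such as [6, 10, 12], also keep the inner parameters fixed. Specially built activation functions give better orders if the parameters may depend discontinuously on the target [15, 9], but this gives no information about, say, the Gaussian. For the related problem of interpolation with $d=1$, Madden and Thrampoulidis [13] obtain roughly half of the parameter count. The loss comes from writing an arbitrary vector as the difference of two generic ones. The same device underlies the bound of Blekherman and Teitler [2] for maximal ranks; see [4] for recent work on three-way tensors.

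In this paper we show that, apart from some low-dimensional cases, asymptotically every parameter can be used, except for those made redundant by a symmetry of $\phi$. For example, one Gaussian neuron with a trained $s\times s$ matrix does the work of $(s+1)(s+2)/2$ polynomial coefficients. Section 2 contains the definitions and statements, and Section 3 the proofs.

## 2. Main Results

Let $1\le d\le s$, and let $\phi$ be real analytic on $\mathbf R^d$. A neuron is a function
$$\psi_\theta(\mathbf x):=a\,\phi(A\mathbf x+\mathbf b),\qquad \theta=(a,A,\mathbf b)\in\Theta:=\mathbf R^{ds+d+1},$$
and $\Pi_{\phi;n,s}$ is the set of sums of $n$ neurons. We write $\|\cdot\|_p$ for the norm of $L^p([-1,1]^s)$, and $\mathbf P_{m,s}$ for the polynomials of total degree at most $m$ in $s$ variables.

For $\rho>1$, let $\mathcal E_\rho\subset\mathbf C^s$ be the product of $s$ open ellipses with foci $\pm1$ and sum of semi-axes $\rho$. Let $\mathcal A_\rho$ consist of the functions that are analytic and bounded by $1$ in $\mathcal E_\rho$ and real on $[-1,1]^s$. We give $\mathcal A_\rho$ the topology of $\|\cdot\|_\infty$ and put
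$$E_n:=\sup_{f\in\mathcal A_\rho}\ \inf_{G\in\Pi_{\phi;n,s}}\|f-G\|_p,\qquad
E_n^*:=\inf\ \sup_{f\in\mathcal A_\rho}\Big\|f-\sum_{l=1}^n\psi_{\theta_l(f)}\Big\|_p. \tag{2.1}$$
The second infimum is over all continuous maps $\theta_1,\dots,\theta_n:\mathcal A_\rho\to\Theta$. This is the requirement of DeVore, Howard and Micchelli [7], under which optimality is asserted in [16]. Clearly $E_n\le E_n^*$.

Let
$$\mathcal T(\phi):=\operatorname{span}\{\phi,\ \partial_\mu\phi,\ z_\nu\partial_\mu\phi:\ 1\le\mu,\nu\le d\},\qquad \kappa:=\dim\mathcal T(\phi)+d(s-d). \tag{2.2}$$
We call $\phi\not\equiv0$ *admissible* if
$$P(\nabla)g\not\equiv0\quad\text{for all nonzero }g\in\mathcal T(\phi)\text{ and all nonzero homogeneous polynomials }P. \tag{2.3}$$
It follows that $P(\nabla)g$ is never a polynomial. Condition (2.3) is a coordinate-free strengthening of the requirement in [16] that no partial derivative of $\phi$ vanish. For admissible $\phi$, the number $\kappa$ is the generic rank of the map $\theta\mapsto\psi_\theta$; see (3.1) below.

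The letter $c$ denotes positive constants that may depend on $\phi,s,p,\rho$ and may change between occurrences.

**THEOREM 2.1.** *Let $\rho>1$ and $1\le p\le\infty$. Assume one of the following.*

(a) *$\phi$ is admissible and $s\ge d+3$.*

(b) *$\phi(\mathbf z)=\exp(-\|\mathbf z\|^2)$ or $\phi(\mathbf z)=(1+\|\mathbf z\|^2)^\alpha$ with $\alpha\notin\mathbf Z$, and $1\le d\le s$, $s\ge5$.*

*Then*
$$\lim_{n\to\infty}n^{-1/s}\log(1/E_n^*)=(\kappa\,s!)^{1/s}\log\rho. \tag{2.4}$$
*If the matrices and thresholds are not allowed to depend on $f$, the corresponding upper limit is at most $(s!)^{1/s}\log\rho$.*

The hypothesis (2.3) is easy to check for the usual examples.

**PROPOSITION 2.2.** *The following functions are admissible, with the indicated values of $\kappa$.*

| $\phi$ | $\kappa$ |
|---|---|
| $(1+e^{-z})^{-1}$, $d=1$ (the squashing function) | $s+2$ |
| the Gaussian and the multiquadrics in (b) | $\binom{d+2}2+d(s-d)$ |
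| $\prod_{\nu=1}^d(1+z_\nu^2)^{-1}$ | $ds+d+1$ |

Thus the full parameter count of [16] is attained by an elementary function. For the Gaussian and the multiquadrics, the rate improves strictly with every additional row of the matrices.

In view of [15], the continuity requirement cannot be dropped for all analytic $\phi$. It can be dropped in the following cases.

**THEOREM 2.3.** *The relation (2.4) holds with $E_n$ in place of $E_n^*$ in each of these cases:*

(i) *$\phi$ is the squashing function and $s\ge4$;*

(ii) *$\phi$ is the Gaussian and $d=s\ge5$;*

(iii) *$\phi$ is an admissible rational function whose denominator has no real zeros, $\kappa=ds+d+1$, and $s\ge d+3$.*

The main work lies in the upper bound. It follows from a sharp form of Lemma 3.2 of [16].

**THEOREM 2.4.** *Assume (a) or (b). For every $m\ge1$ there is an integer*
$$n\le\frac1\kappa\binom{m+s}s+c\,m^{s-1/2} \tag{2.5}$$
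*with the following property. For every bounded set $\mathcal B\subset\mathbf P_{m,s}$ and every $\epsilon>0$, there are continuous maps $\theta_1,\dots,\theta_n:\mathcal B\to\Theta$ such that $\|P-\sum_l\psi_{\theta_l(P)}\|_\infty\le\epsilon$ for all $P\in\mathcal B$.*

Some restriction on the dimension is necessary here. The function $e^z$ is admissible, and $\kappa=3$ when $s=2$. For a sum $G$ of $n$ exponentials, all matrices $(G(\mathbf x_\mu+\mathbf y_\nu))$ have rank at most $n$, while the translates of $x_1^jx_2^j$ span a space of dimension $(j+1)^2$. So for $m=2j$ at least $m^2/4$ neurons are needed, although the parameter count suggests $m^2/6$.

To prove Theorem 2.4 we look for a network whose Taylor polynomial of degree $m$ is zero, and can be moved in every direction by varying the parameters. A rescaling then produces every polynomial. We obtain the cancellation from copies of one neuron, dilated in three coordinates. The copies are arranged so that the dilation parameters are not wasted. Lemmas 3.1 and 3.2 show that the remaining parameters are not wasted either.

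## 3. Proofs

We assume (a) or (b). In both cases $\phi$ is admissible, by Proposition 2.2, whose independent proof is given last. "Generic" means outside a set of Lebesgue measure zero. We use repeatedly that a matrix depending analytically on a point of a Euclidean space attains its maximal rank on an open set whose complement has measure zero. The Taylor polynomial of $f$ of degree $M$ at the origin is denoted by $J_Mf$.

Let $T_\theta$ be the span of the first partial derivatives of $\psi_\theta$ with respect to $\theta$. Suppose that $a\ne0$ and $A$ has rank $d$. Complete $\boldsymbol\zeta=A\mathbf x+\mathbf b$ to affine coordinates $(\boldsymbol\zeta,\eta_1,\dots,\eta_{s-d})$. Then $T_\theta$ consists of the functions
$$g(\boldsymbol\zeta)+\sum_{\mu=1}^{s-d}\eta_\mu\,(\mathbf p_\mu\cdot\nabla\phi)(\boldsymbol\zeta),\qquad g\in\mathcal T(\phi),\ \mathbf p_\mu\in\mathbf R^d. \tag{3.1}$$
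By (2.3) this representation is unique, so $\dim T_\theta=\kappa$. By semicontinuity, $\dim T_\theta\le\kappa$ for every $\theta$.

If $\mathbf e_1,\dots,\mathbf e_s$ are the columns of $A$, the coefficient of $\mathbf x^{\mathbf k}$ in $\psi_\theta$ is
$$\gamma_{\mathbf k}(\theta):=\frac a{\mathbf k!}\Big(\prod_{\nu=1}^s(\mathbf e_\nu\cdot\nabla)^{k_\nu}\Big)\phi(\mathbf b).$$
By (2.3), all of these coefficients are nonzero for generic $\theta$.

Put $t:=s-3$ and $r:=\kappa-3$, and write $\mathbf x=(\mathbf u,\mathbf v)\in\mathbf R^3\times\mathbf R^t$. For a multi-index $\mathbf i=(i_1,i_2,i_3)$, let $S_{\mathbf i}f$ be the coefficient of $\mathbf u^{\mathbf i}$ in $f$. It is a function of $\mathbf v$. The three functions
$$\chi_\nu:=u_\nu\frac{\partial\psi_\theta}{\partial u_\nu}-i_\nu\psi_\theta,\qquad\nu=1,2,3,$$
belong to $T_\theta$ and are annihilated by $S_{\mathbf i}$. Their Taylor coefficients are $(k_\nu-i_\nu)\gamma_{\mathbf k}(\theta)$, so they are linearly independent for generic $\theta$.

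**LEMMA 3.1.** *Let $i_1,i_2,i_3\ge2$ and let $\theta$ be generic. If $f\in T_\theta$ and $S_{\mathbf i}f$ is a polynomial, then $f\in\operatorname{span}\{\chi_1,\chi_2,\chi_3\}$. Hence $S_{\mathbf i}T_\theta$ has dimension $r$ and contains no nonzero polynomial.*

**Proof.** We may take $a=1$. Let $A''$ consist of the last $t$ columns of $A$.

*Case (a).* Here $A''$ has rank $d$. After an affine change of $\mathbf v$, we may write $\mathbf v=(\mathbf z,\mathbf y)$ and $\boldsymbol\zeta=\mathbf z+\sum_{\nu\le3}u_\nu\mathbf e_\nu$. By (3.1),
$$f=g(\boldsymbol\zeta)+\sum_{\nu=1}^3u_\nu(\mathbf p_\nu\cdot\nabla\phi)(\boldsymbol\zeta)+\sum_\mu y_\mu(\mathbf p'_\mu\cdot\nabla\phi)(\boldsymbol\zeta).$$
Put
$$\Omega(\boldsymbol\xi):=\prod_{\nu=1}^3(\mathbf e_\nu\cdot\boldsymbol\xi)^{i_\nu},\qquad \omega(\boldsymbol\xi):=\sum_{\nu=1}^3i_\nu\frac{\mathbf p_\nu\cdot\boldsymbol\xi}{\mathbf e_\nu\cdot\boldsymbol\xi}.$$
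Then $\Omega\omega$ is a homogeneous polynomial, and
$$\mathbf i!\,S_{\mathbf i}f=\Omega(\nabla)g(\mathbf z)+(\Omega\omega)(\nabla)\phi(\mathbf z)+\sum_\mu y_\mu(\mathbf p'_\mu\cdot\nabla)\Omega(\nabla)\phi(\mathbf z).$$
If this is a polynomial, then all $\mathbf p'_\mu$ vanish by (2.3), and
$$\Omega(\nabla)g+(\Omega\omega)(\nabla)\phi\quad\text{is a polynomial.} \tag{3.2}$$

Call a triple $(\mathbf e_1,\mathbf e_2,\mathbf e_3)$ of nonzero vectors *exceptional* if (3.2) has a solution with some $\mathbf p_\nu\notin\mathbf R\mathbf e_\nu$. There are no such triples when $d=1$. For $d\ge2$, suppose that there are more than $\dim\mathcal T(\phi)$ exceptional triples, all of whose vectors are pairwise nonparallel. Take finitely many of them, still more than $\dim\mathcal T(\phi)$, with data $g_l,\Omega_l,\omega_l$, and choose a nontrivial relation $\sum\beta_lg_l=0$. Apply $\beta_l\prod_{h\ne l}\Omega_h(\nabla)$ to the $l$-th instance of (3.2) and add. We find that $P(\nabla)\phi$ is a polynomial, where
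$$P:=\Big(\prod_h\Omega_h\Big)\sum_l\beta_l\omega_l.$$
The polynomial $P$ is homogeneous. It is nonzero, because each $\omega_l$ has a pole along a hyperplane that is not a polar hyperplane of any other $\omega_h$. This contradicts (2.3).

So there is a finite maximal family of this kind, and a generic triple is not exceptional. For such a triple, subtracting a combination of the $\chi_\nu$ from $f$ makes all $\mathbf p_\nu$ zero. Then $g=0$ by (3.2) and (2.3).

*Case (b).* If $d\le2$ then (a) holds, so let $d\ge3$. For the multiquadric put $Q:=1+\|A\mathbf x+\mathbf b\|^2$, and for the Gaussian put $Q:=-\|A\mathbf x+\mathbf b\|^2$. Then $f=RQ^{\alpha-1}$, respectively $f=Re^Q$, with $\deg R\le2$. For $f=\chi_\nu$ the polynomial $R$ is
$$\alpha u_\nu\partial_\nu Q-i_\nu Q,\qquad\text{respectively}\qquad u_\nu\partial_\nu Q-i_\nu. \tag{3.3}$$
Expand in powers of $\mathbf u$:
$$Q=Q_0(\mathbf v)+\sum u_\nu L_\nu(\mathbf v)+Q_2(\mathbf u),\qquad R=R_0(\mathbf v)+\sum u_\nu K_\nu(\mathbf v)+R_2(\mathbf u).$$
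Here $L_\nu=\pm2\mathbf e_\nu\cdot(A''\mathbf v+\mathbf b)$. Since $d\ge3$ and $t\ge2$, for generic $\theta$ the $L_\nu$ are linearly independent, their linear parts are pairwise nonparallel, and $A''$ has rank at least $2$. In the multiquadric case, $Q_0$ and its restriction to any hyperplane are therefore quadratics without real zeros. They are irreducible over $\mathbf R$, and do not divide a nonzero product of affine functions.

Let $\beta_{\mu\nu}$ be the coefficient of $u_\mu u_\nu$ in $R_2$, multiplied by the positive number $i_\mu(i_\nu-\delta_{\mu\nu})$. Define the polynomials
$$W_1:=L_1L_2L_3\sum_\nu\frac{i_\nu K_\nu}{L_\nu},\qquad W_2:=(L_1L_2L_3)^2\sum_{\mu\le\nu}\frac{\beta_{\mu\nu}}{L_\mu L_\nu}.$$
If $S_{\mathbf i}f$ is a polynomial, we claim the following. The statements for the Gaussian are in brackets.

1. $R_0$ is a constant multiple of $Q_0$ [$R_0$ is constant].
2. If $R_0=0$, then $Q_0$ divides $W_1$ [$\deg W_1\le1$].
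3. If $R_0=K_1=K_2=K_3=0$, then $Q_0$ divides $W_2$ [$\deg W_2\le2$].

Let $k:=|\mathbf i|$. For the multiquadric,
$$S_{\mathbf i}f=\sum_{j=0}^k\binom{\alpha-1}jQ_0^{\alpha-1-j}C_j,\qquad C_j:=S_{\mathbf i}\big(R\,(Q-Q_0)^j\big).$$
Since $Q_0^\alpha$ is not a rational function, this sum vanishes. Thus $Q_0$ divides $C_j$ whenever all later $C_h$ are zero. In situations 1, 2 and 3, this applies to $C_k$, $C_{k-1}$ and $C_{k-2}$ respectively. By the multinomial theorem these equal $R_0$, $W_1$ and $W_2$, up to nonzero constants and powers of the $L_\nu$.

For the Gaussian, let $H(\mathbf y):=D_{\mathbf u}^{\mathbf i}\exp(\mathbf u\cdot\mathbf y+Q_2(\mathbf u))|_{\mathbf u=0}$. This is $\mathbf y^{\mathbf i}$ plus terms of degree at most $k-2$. With $\mathbf L=(L_1,L_2,L_3)$,
$$\mathbf i!\,S_{\mathbf i}f=e^{Q_0}\Big(R_0H(\mathbf L)+\sum_\nu K_\nu(\partial_\nu H)(\mathbf L)+(R_2(\nabla)H)(\mathbf L)\Big).$$
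The polynomial in parentheses must vanish. Comparison of degrees shows that $R_0$ is constant. In situation 2 it shows that $\mathbf L^{\mathbf i}W_1/(L_1L_2L_3)$ has degree at most $k-2$. In situation 3 it shows that $\mathbf L^{\mathbf i}W_2/(L_1L_2L_3)^2$ has degree at most $k-4$. This proves the claims.

The rest of the argument is the same for both functions. By claim 1 and (3.3), subtracting a multiple of $\chi_1$ makes $R_0=0$. On the hyperplane $L_1=0$ we have $W_1=i_1K_1L_2L_3$, and $L_2,L_3$ are nonconstant there. Claim 2 forces $K_1$ to vanish on this hyperplane. By symmetry, $K_\nu=\tau_\nu L_\nu$ with constants $\tau_\nu$. Now $W_1=(\sum i_\nu\tau_\nu)L_1L_2L_3$, and claim 2 gives $\sum i_\nu\tau_\nu=0$. By (3.3), subtracting a multiple of $\sum\tau_\nu\chi_\nu$ makes all $K_\nu$ zero and keeps $R_0=0$.

On $L_1=0$ we have $W_2=\beta_{11}L_2^2L_3^2$, so claim 3 gives $\beta_{11}=0$. Likewise $\beta_{22}=\beta_{33}=0$. Hence
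$$W_2=L_1L_2L_3(\beta_{23}L_1+\beta_{13}L_2+\beta_{12}L_3).$$
Claim 3 and the independence of the $L_\nu$ give $R_2=0$. ■

Next we pass from one neuron to many. Step 2 of the following proof is the stationarity argument of Ådlandsvik [1], which was combined with group invariance by Blomenhofer and Casarotti [3].

**LEMMA 3.2.** *There is an integer $M_0$, depending only on $\kappa$ and $s$, with the following property. Let $M\ge M_0$, $\ell:=\lceil\dim\mathbf P_{M,t}/\kappa\rceil$ and $i_1,i_2,i_3\ge2$. For generic $(\theta_1,\dots,\theta_{4\ell})$,*
$$\sum_{l=1}^{\ell}J_MS_{\mathbf i}T_{\theta_l}+\operatorname{span}\{J_MS_{\mathbf i}\psi_{\theta_l}:\ \ell<l\le4\ell\}=\mathbf P_{M,t}. \tag{3.4}$$

**Proof.** Since $r<\kappa$, we can choose $M_0\ge r$ such that
$$(\ell+r)r\le\dim\mathbf P_{M-r,t},\qquad M\ge M_0. \tag{3.5}$$
Put $U_\theta:=S_{\mathbf i}T_\theta$. An invertible affine substitution in $\mathbf v$ induces a linear automorphism $\theta\mapsto\theta'$ of $\Theta$, and carries $U_\theta$ to $U_{\theta'}$. Let $H_j$ denote the homogeneous polynomials of degree $j$ in $\mathbf v$. Recall that a space of polynomials invariant under $GL_t(\mathbf R)$ is a sum of spaces $H_j$.

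*Step 1. For generic $\theta$ and every $j\ge0$, each nonzero $f\in U_\theta$ has a nonzero Taylor coefficient in one of the degrees $j,\dots,j+r-1$.*

Fix $j$, and fix $\theta$ as in Lemma 3.1. For $1\le h\le r$ let
$$\mathcal K_h(\mathbf y):=\{f\in U_\theta:\ D^{\mathbf j}f(\mathbf y)=0\text{ for }j\le|\mathbf j|<j+h\}.$$
Choose a ball on which these spaces have constant dimensions. Suppose that $\mathcal K_{h+1}=\mathcal K_h$ there. Differentiating the defining equations shows that every partial derivative of a smooth section of $\mathcal K_h$ is again a section. So $\mathcal K_h$ does not depend on $\mathbf y$. Its elements are then polynomials, and $\mathcal K_h=0$. Likewise $\mathcal K_1\ne U_\theta$. The dimension therefore drops at each step until it reaches zero, and $\mathcal K_r=0$.

Translating $\mathbf y$ to the origin gives one parameter at which the coefficients of degrees $j,\dots,j+r-1$ have rank $r$. They then have rank $r$ at a generic parameter.

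*Step 2.* Put $W_\theta:=J_MU_\theta$, and let $N_k$ be the generic dimension of $W_{\theta_1}+\dots+W_{\theta_k}$, with $N_0=0$. By Step 1, $N_1=r$. We claim that $N_\ell=\ell r$. Suppose not.

Generically, the intersection of $W_\theta$ with a sum of $k$ other such spaces has dimension $I_k:=r+N_k-N_{k+1}$. This sequence is nondecreasing, and $1\le I_{\ell-1}\le\dots\le I_{\ell+r-1}\le r$. Hence $I_{k-1}=I_k>0$ for some $k<\ell+r$. Fix this $k$, and define
$$V_h:=\{P\in\mathbf P_{h,t}:\ P\in J_h(U_{\theta_1}+\dots+U_{\theta_k})\text{ for generic }(\theta_1,\dots,\theta_k)\}.$$
This is a linear space of dimension at most $kr$, invariant under $GL_t(\mathbf R)$.

Take a generic tuple $(\theta,\theta_1,\dots,\theta_{2k})$. For $F\subset\{1,\dots,2k\}$ with $k$ elements, the space $W_\theta\cap\sum_{l\in F}W_{\theta_l}$ does not change when an index is removed from $F$, because $I_{k-1}=I_k$. Exchanging indices one at a time, we see that it is the same for all such $F$. In particular,
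$$W_\theta\cap\sum_{l\le k}W_{\theta_l}\ \subset\ \sum_{l>k}W_{\theta_l}.$$
By Fubini's theorem, the left side generically lies in $V_M$. Thus $W_\theta\cap V_M\ne0$ for generic $\theta$. By Step 1 and invariance,
$$\text{for each }j\le M-r\text{ there is }h\in\{0,\dots,r-1\}\text{ with }H_{j+h}\subset V_M. \tag{3.6}$$

*Step 3.* Clearly $J_{h-1}V_h\subset V_{h-1}$. We show that also $\partial_\nu V_h\subset V_{h-1}$.

Let $P\in V_h$, and let $\mathcal U=\sum_{l\le k}U_{\theta_l}$ be any sum for which $\dim J_h\mathcal U$ is maximal. Adjoining $P$ does not increase the maximal rank, so $P\in J_h\mathcal U$. The same holds for all small translates of $\mathcal U$. Thus the maps $f\mapsto J_h(f(\cdot+\mathbf y))$ on $\mathcal U$ have constant rank for small $\mathbf y$, and their ranges contain $P$. There is therefore a smooth family $f_{\mathbf y}\in\mathcal U$ with $J_h(f_{\mathbf y}(\cdot+\mathbf y))=P$. Differentiating at $\mathbf y=0$ gives
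$$J_{h-1}\big(\partial f_{\mathbf y}/\partial y_\nu|_{\mathbf y=0}\big)=-\partial_\nu P,$$
as required.

These two inclusions and (3.6) imply $V_{M-r}=\mathbf P_{M-r,t}$. Since $\dim V_{M-r}\le kr<(\ell+r)r$, this contradicts (3.5). So $N_\ell=\ell r$.

Finally, the polynomials $J_MS_{\mathbf i}\psi_\theta$, $\theta\in\Theta$, span an invariant space containing a polynomial with no zero coefficient. Hence they span $\mathbf P_{M,t}$. We can adjoin $3\ell$ of them successively, raising the dimension each time until the space is full. As $\ell r+3\ell=\ell\kappa\ge\dim\mathbf P_{M,t}$, the relation (3.4) holds for one tuple, and therefore for a generic one. ■

The dilations will be taken from the following set. Its second property rests on the fact that $\{000,111\}$ is a perfect binary code. The use of such codes in interpolation at double points appears in [5].

**LEMMA 3.3.** *Let $X_0,X_1$ be disjoint sets of $q$ positive numbers, and let $Z:=X_0^3\cup X_1^3$. Let $\mathcal Q$ be the space of polynomials in three variables of coordinatewise degree at most $2q-2$.*

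(i) *There are nonzero numbers $\beta(\mathbf w)$ such that $\sum_{\mathbf w\in Z}\beta(\mathbf w)R(\mathbf w)=0$ for all $R\in\mathcal Q$.*

(ii) *If $R\in\mathcal Q$ vanishes with its gradient on $Z$, then $R=0$.*

**Proof.** The divided difference on the $2q$ points of $X_0\cup X_1$ has nonzero weights and annihilates polynomials of degree at most $2q-2$. Write it as $\Lambda_0-\Lambda_1$, with $\Lambda_j$ supported on $X_j$. Then $\Lambda_0^{\otimes3}-\Lambda_1^{\otimes3}$ annihilates $\mathcal Q$, which proves (i).

In (ii), $R$ has $q$ double zeros on each axis-parallel line that meets $Z$, so it vanishes on that line. Every point of $(X_0\cup X_1)^3$ has two coordinates in the same $X_j$, and so lies on such a line. Hence $R=0$. ■

For a finite set $\Gamma$ of multi-indices, define $F_\Gamma:\Theta^n\to\mathbf R^\Gamma$ by
$$F_\Gamma(\theta_1,\dots,\theta_n):=\Big(\sum_l\gamma_{\mathbf k}(\theta_l)\Big)_{\mathbf k\in\Gamma}.$$
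A zero of $F_\Gamma$ is *regular* if the differential there is onto. Let $\mathsf n(\Gamma)$ be the least $n$ for which a regular zero exists, with $\mathsf n(\emptyset)=0$. This number is monotone in $\Gamma$.

**LEMMA 3.4.** *Let $B=\mathbf i^0+\{0,\dots,2q-2\}^3$, where the components of $\mathbf i^0$ are at least $2$. Let $M$ and $\ell$ be as in Lemma 3.2, and let $\Gamma:=B\times\{\mathbf j:|\mathbf j|\le M\}$. Then $\mathsf n(\Gamma)\le8q^3\ell$.*

**Proof.** Divide $\{1,\dots,4\ell\}$ into four classes of size $\ell$, labelled by $\sigma\in\{1,-1\}^2$. By Lemma 3.2, we can fix $\theta_1,\dots,\theta_{4\ell}$ such that (3.4) holds for every $\mathbf i\in B$, with any of the four classes in the role of $\{1,\dots,\ell\}$.

For $\epsilon>0$ put $Z_\sigma:=\operatorname{diag}(\epsilon^{\sigma_1},\epsilon^{\sigma_2},1)Z$. Both parts of Lemma 3.3 remain true for $Z_\sigma$; let $\beta_\sigma$ denote the numbers in part (i). For each $l$, of class $\sigma$, and each $\mathbf w\in Z_\sigma$, take the neuron
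$$\beta_\sigma(\mathbf w)\,\mathbf w^{-\mathbf i^0}\,\psi_{\theta_l}(w_1u_1,w_2u_2,w_3u_3,\mathbf v).$$
There are $8q^3\ell$ of these. The dilation by $\mathbf w$ multiplies $S_{\mathbf i}$ by $\mathbf w^{\mathbf i}$, so they form a zero of $F_\Gamma$. We show that this zero is regular when $\epsilon$ is small.

A linear functional on $\mathbf R^\Gamma$ is a family $\lambda=(\lambda_{\mathbf i})_{\mathbf i\in B}$ of functionals on $\mathbf P_{M,t}$. Define
$$R_{\lambda,f}(\mathbf w):=\sum_{\mathbf i\in B}\lambda_{\mathbf i}(J_MS_{\mathbf i}f)\,\mathbf w^{\mathbf i-\mathbf i^0}\in\mathcal Q.$$
The functional $\lambda$ annihilates the range of the differential exactly when
$$R_{\lambda,f}=0\text{ on }Z_\sigma\quad\text{for all }\sigma,\text{ all }l\text{ of class }\sigma,\text{ and all }f\in T_{\theta_l}. \tag{3.7}$$
Apply this to $f=\psi_{\theta_l}$ and to $f=u_\nu\partial\psi_{\theta_l}/\partial u_\nu$. We find that $R_{\lambda,\psi_{\theta_l}}$ vanishes with its gradient on $Z_\sigma$. By Lemma 3.3(ii),
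$$\lambda_{\mathbf i}(J_MS_{\mathbf i}\psi_{\theta_l})=0,\qquad\mathbf i\in B,\ 1\le l\le4\ell. \tag{3.8}$$

Suppose that (3.7) has a solution $\lambda^\epsilon$ of norm one for a sequence $\epsilon\to0$. Passing to a subsequence, we may assume that $\lambda^\epsilon\to\lambda\ne0$. The limit satisfies (3.8).

Let $l$ be of class $(1,1)$, let $f\in T_{\theta_l}$, and let $w_3\in X_j$. Then $R_{\lambda^\epsilon,f}(\cdot,\cdot,w_3)$ vanishes on the grid $\epsilon X_j\times\epsilon X_j$. So do its mixed divided differences on this grid, of orders $h_1,h_2\le q-1$. In the limit, the coefficient of $w_1^{h_1}w_2^{h_2}$ in $R_{\lambda,f}(\cdot,\cdot,w_3)$ is zero. This holds for $2q$ values of $w_3$, and hence identically. Therefore $\lambda_{\mathbf i}(J_MS_{\mathbf i}f)=0$ whenever $i_\nu-i^0_\nu\le q-1$ for $\nu=1,2$.

For a class with $\sigma_\nu=-1$, first replace $w_\nu$ by $1/w_\nu$ and multiply by $w_\nu^{2q-2}$. The same argument applies, and the condition on $i_\nu$ becomes $i_\nu-i^0_\nu\ge q-1$.

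Thus for each $\mathbf i\in B$ there is a class such that $\lambda_{\mathbf i}$ annihilates $J_MS_{\mathbf i}T_{\theta_l}$ for all $l$ in that class. By (3.8) and (3.4), $\lambda_{\mathbf i}=0$. This contradicts $\lambda\ne0$. ■

The pieces are assembled by a scaling argument of the kind used for secant varieties in [8].

**LEMMA 3.5.** *If a hyperplane $k_\nu=h$, with $h\in\mathbf Z+\frac12$, divides $\Gamma$ into $\Gamma_-$ and $\Gamma_+$, then $\mathsf n(\Gamma)\le\mathsf n(\Gamma_-)+\mathsf n(\Gamma_+)$. Moreover, $\mathsf n(\Gamma)\le2|\Gamma|$ for every $\Gamma$.*

**Proof.** Multiplying the $\nu$-th column of $A$ by $\epsilon$, and $a$ by $\epsilon^{-h}$, multiplies $\gamma_{\mathbf k}$ by $\epsilon^{k_\nu-h}$. Apply this substitution to a tuple $\boldsymbol\theta_-$ of $\mathsf n(\Gamma_-)$ neurons, where $\Gamma_-$ is the part with $k_\nu<h$. Apply its inverse to a tuple $\boldsymbol\theta_+$ of $\mathsf n(\Gamma_+)$ neurons. After multiplication by $\epsilon^{|k_\nu-h|}$, the $\mathbf k$-th component of $F_\Gamma$ for the combined network is
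$$F_{\{\mathbf k\}}(\boldsymbol\theta_\pm)+\epsilon^{2|k_\nu-h|}F_{\{\mathbf k\}}(\boldsymbol\theta_\mp),\qquad\mathbf k\in\Gamma_\pm.$$
This map is smooth in $(\boldsymbol\theta_-,\boldsymbol\theta_+,\epsilon)$, and for $\epsilon=0$ it has a regular zero. By the implicit function theorem it has one for small $\epsilon>0$.

If $\gamma_{\mathbf k}(\theta)\ne0$, the pair $\psi_\theta,-\psi_\theta$ is a regular zero for $\{\mathbf k\}$. Repeated division now gives the second assertion. ■

**Proof of Theorem 2.4.** Let $\Gamma_m:=\{\mathbf k\ge0:|\mathbf k|\le m\}$, $n:=\mathsf n(\Gamma_m)$ and $q:=\lceil\sqrt m\,\rceil$. Divide $\Gamma_m$ by the hyperplanes
$$k_\nu=\tfrac32+(2q-1)j,\qquad\nu=1,2,3,\quad j=0,1,\dots.$$
The pieces on which one of $k_1,k_2,k_3$ is at most $1$ contain at most $cm^{s-1}$ points in all. Each other nonempty piece lies in a set $\Gamma$ as in Lemma 3.4, with $M=m-|\mathbf i^0|+M_0$. For this set,
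$$\mathsf n(\Gamma)\le\Big(\frac{2q}{2q-1}\Big)^3\Big(\frac{|\Gamma|}\kappa+|B|\Big).$$
These sets $\Gamma$ are disjoint subsets of $\Gamma_{m+M_0+6q}$, and their cubes $B$ contain at most $cm^3$ points in all. Since $s\ge4$, Lemma 3.5 gives
$$n\le\Big(1+\frac cq\Big)\frac{|\Gamma_{m+M_0+6q}|}\kappa+cm^{s-1}\le\frac1\kappa\binom{m+s}s+cm^{s-1/2}.$$

Near a regular zero, the map $(\theta_l)\mapsto J_m\sum_l\psi_{\theta_l}$ has a smooth right inverse. We may take it to be defined on a neighborhood of $0\in\mathbf P_{m,s}$, with values in a compact set. For small $h>0$, this neighborhood contains $h^{m+1/2}P(\cdot/h)$ for all $P\in\mathcal B$. Let $G$ be the network assigned to that polynomial. By Taylor's theorem,
$$|G(h\mathbf x)-h^{m+1/2}P(\mathbf x)|\le Ch^{m+1},\qquad\mathbf x\in[-1,1]^s,$$
with $C$ independent of $h$ and $P$. The network $h^{-m-1/2}G(h\,\cdot)$ is therefore within $Ch^{1/2}$ of $P$. For fixed $h$ its parameters are continuous in $P$. ■

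**Proof of Theorem 2.1.** The Chebyshev coefficients of $f\in\mathcal A_\rho$ are bounded by $2^s\rho^{-|\mathbf k|}$. So the part of its Chebyshev series of total degree at most $m$ is within $cm^s\rho^{-m}$ of $f$. It depends continuously on $f$ and ranges over a bounded set. Apply Theorem 2.4 with $\epsilon=\rho^{-m}$, where $m$ is the largest integer for which the right side of (2.5) is at most $n$. Then $E_n^*\le cm^s\rho^{-m}$ and $m\sim(\kappa\,s!\,n)^{1/s}$.

For the opposite estimate let $m\ge2$. Expansion in Chebyshev polynomials shows that
$$\mathcal B_m:=\{P\in\mathbf P_{m,s}:\|P\|_\infty\le\beta_m\}\subset\mathcal A_\rho,\qquad\beta_m:=m^{-c}\rho^{-m}. \tag{3.9}$$
Expansion in Legendre polynomials shows that the orthogonal projection $\pi_m$ onto $\mathbf P_{m,s}$ satisfies
$$\|\pi_mf\|_\infty\le m^c\|f\|_1. \tag{3.10}$$

Take the least $m\ge2$ with $\dim\mathbf P_{m,s}>\kappa n$. The analytic map $(\theta_l)\mapsto\pi_m\sum_l\psi_{\theta_l}$ has rank at most $\kappa n$ everywhere. By Sard's theorem its range has measure zero.

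Let $P\mapsto G_P$ be a continuous selection of networks, and suppose that $\|P-\pi_mG_P\|_\infty\le\beta_m/2$ on $\mathcal B_m$. For each $P_0\in\frac12\mathcal B_m$, the map $P\mapsto P_0+P-\pi_mG_P$ takes $\mathcal B_m$ into itself. By Brouwer's theorem it has a fixed point, and so $P_0$ belongs to the range above. This is impossible. By (3.10), $E_n^*\ge m^{-c}\rho^{-m}$, and (2.4) follows.

Finally, let the matrices and thresholds be fixed, and take the least $m\ge2$ with $\dim\mathbf P_{m,s}>n$. Some $P\in\mathbf P_{m,s}$ with $\|P\|_\infty=\beta_m$ is orthogonal to all $n$ neurons. For every linear combination $G$ of them, $\|P\|_2^2\le\|P\|_\infty\|P-G\|_1$. Together with (3.10), this gives $\|P-G\|_p\ge m^{-c}\rho^{-m}$, where now $m\sim(s!\,n)^{1/s}$. ■

The next proof counts sign patterns on a grid, as Maiorov and Meir [14] did for Sobolev classes. We use Warren's theorem [17] in the form given in [11]: if $K\ge N$, then $K$ real polynomials of degree at most $\Delta\ge1$ in $N$ variables have at most $(8e\Delta K/N)^N$ sign vectors in $\{-1,0,1\}^K$.

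**Proof of Theorem 2.3.** Since $E_n\le E_n^*$, only a lower bound for $E_n$ is needed. Fix $0<\eta<1$. Let $m\ge2$ be the least integer for which $D:=\dim\mathbf P_{m,s}$ satisfies $\kappa n\le(1-\eta)D$.

Put $q:=4sm^2$ and $Y:=[-1,-1+2/q]^s$. For $\mathbf y\in Y$, consider the nodes $\mathbf y+2\mathbf j/q$, $\mathbf j\in\{0,\dots,q-1\}^s$. By Markov's inequality for derivatives, each $P\in\mathbf P_{m,s}$ has modulus at least $\|P\|_\infty/2$ at some node.

For fixed $\mathbf y$, the value of a neuron at the $\mathbf j$-th node has, in the three cases, the form
$$\frac a{1+\xi_0\prod_\nu\xi_\nu^{j_\nu}},\qquad \xi_0\prod_\nu\xi_\nu^{j_\nu}\prod_{\mu\le\nu}\xi_{\mu\nu}^{j_\mu j_\nu},\qquad a\,\phi(2A\mathbf j/q+\mathbf b').$$
Each is a rational function of degree at most $cq^2$ in $\kappa$ real variables that do not depend on $\mathbf j$. The denominators do not vanish at the values that occur.

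Let $0<\delta<1/8$. For $G\in\Pi_{\phi;n,s}$, record the signs of
$$G(\mathbf y+2\mathbf j/q)-h\delta,\qquad\mathbf j\in\{0,\dots,q-1\}^s,\quad h\in\mathbf Z,\ |h|\le2/\delta. \tag{3.11}$$
After multiplication by squared denominators, these are polynomials of degree at most $cnq^2$ in $\kappa n$ variables. By Warren's theorem there are at most $(m^{c_1}/\delta)^{\kappa n}$ sign vectors, with $c_1$ independent of $m$ and $\delta$.

By comparison of volumes, the unit ball of $(\mathbf P_{m,s},\|\cdot\|_\infty)$ contains at least $(8\delta)^{-D}$ polynomials at mutual distances greater than $8\delta$. Suppose that each such $P$ has a network $G_P$ with $\|P-G_P\|_1\le\delta|Y|/2$. The sum of $|P-G_P|$ over the nodes has integral $\|P-G_P\|_1$ over $Y$. So it is at most $\delta$ on at least half of $Y$. Consequently, there is one $\mathbf y$ for which it is at most $\delta$ for at least half of the polynomials.

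Any two of the corresponding networks differ by more than $2\delta$ at some node, and their values at the nodes lie in $[-2,2]$. Hence their sign vectors (3.11) are different, and
$$\tfrac12(8\delta)^{-D}\le(m^{c_1}/\delta)^{(1-\eta)D}.$$
This implies $\delta^\eta\ge1/(16m^{c_1})$, which fails for $\delta:=(32m^{c_1})^{-1/\eta}$.

For this $\delta$, some $P$ in the unit ball has $L^1$ distance at least $\delta|Y|/2$ from $\Pi_{\phi;n,s}$. By (3.9), $E_n\ge m^{-c/\eta}\rho^{-m}$. Here $m\sim(\kappa\,s!\,n/(1-\eta))^{1/s}$. Let $n\to\infty$ and then $\eta\to0$. ■

**Proof of Proposition 2.2.** For the squashing function, every element of $\mathcal T(\phi)$ tends to zero at $-\infty$, so no nonzero element is a polynomial. For $d=1$ this is (2.3). The limit at $+\infty$ shows that $\phi$ is not a combination of $\phi'$ and $z\phi'$. Hence $\dim\mathcal T(\phi)=3$.

If $\mathcal T(\phi)\subset L^2(\mathbf R^d)$, then (2.3) follows by taking Fourier transforms. This applies to the Gaussian, for which $\mathcal T(\phi)=\phi\,\mathbf P_{2,d}$. It also applies to $\phi=\prod(1+z_\nu^2)^{-1}$. In that case $\mathcal T(\phi)/\phi$ is spanned by
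$$1,\qquad\frac{z_\mu}{1+z_\mu^2},\qquad\frac{z_\nu z_\mu}{1+z_\mu^2},\qquad1\le\mu,\nu\le d.$$
Separating these $d^2+d+1$ functions according to their parity in each variable shows that they are independent.

For the multiquadric, put $Q:=1+\|\mathbf z\|^2$, which is irreducible over $\mathbf R$. Then $\mathcal T(\phi)=Q^{\alpha-1}\mathbf P_{2,d}$. A nonzero element can be written as $g=RQ^\beta$, where $\beta\notin\mathbf Z$ and $Q$ does not divide the polynomial $R$. If $P\ne0$ is homogeneous of degree $j$, then $Q^{j-\beta}P(\nabla)g$ is a polynomial congruent modulo $Q$ to
$$\beta(\beta-1)\cdots(\beta-j+1)\,R(\mathbf z)P(2\mathbf z).$$
Every factor of $P$ is homogeneous, so $Q$ does not divide this product. This proves (2.3). The values of $\kappa$ follow from (2.2). ■

## 4. Conclusions

We have found the exact constant in the exponent for the approximation of analytic functions by generalized translation networks with trained weights. In the range considered, $n$ neurons perform like an optimal linear space of dimension $(1+o(1))\kappa n$. The rate therefore distinguishes activation functions, and sizes of weight matrices, for which the estimates of [16] are identical.

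Several cases remain open. We have not treated general activation functions with $s\le d+2$, or the Gaussian and the multiquadrics with $s\le4$ beyond case (a). Thin plate splines are not admissible and are not covered. Finally, our parameters are obtained from the implicit function theorem, and the proof gives no useful bound on their size.
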